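\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\bu{\bm{u}}
\def\bA{\bm{A}}
\def\bB{\bm{B}}
\def\bC{\bm{C}}
\def\bD{\bm{D}}
\def\bE{\bm{E}}
\def\bH{\bm{H}}
\def\bI{\bm{I}}
\def\bJ{\bm{J}}
\def\bM{\bm{M}}
\def\bQ{\bm{Q}}
\def\bR{\bm{R}}
\def\bS{\bm{S}}
\def\bU{\bm{U}}
\def\bV{\bm{V}}
\def\bZ{\bm{Z}}
\def\bDelta{\bm{\Delta}}
\def\mI{\mathcal{I}}
\def\mL{\mathcal{L}}
\def\mM{\mathcal{M}}
\def\mO{\mathcal{O}}
\def\mS{\mathcal{S}}
\def\mT{\mathcal{T}}
\def\mW{\mathcal{W}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Dimension Count for Symmetric Matrix Completion\\ with ReLU Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the completion of a positive semi-definite matrix of rank $r$ from its non-negative entries, a regime known as ReLU sampling. Liu, Wang, Huang, Qu, and Balzano proved, under two deterministic assumptions, that the factorized least-squares objective is minimized only at the planted matrix and is geodesically strongly convex there. We give one short argument for both statements under the same assumptions. We append a competing factor, or a flat direction of the Hessian, to the planted factor. The rows of each block then span a subspace of $\R^{2r}$ that equals its own orthogonal complement for a suitable bilinear form, and this forces all these subspaces to coincide. The argument needs no matrix decomposition, pseudo-inverse, or perturbation bound. We also give short proofs of the two noisy counterparts of these results, with a smaller error constant and a weaker condition on the noise.
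\end{abstract}

\section{Introduction}\label{sec:intro}

In low-rank matrix completion (MC), one sees some entries of a matrix of small rank and wants to infer the others. The classical guarantees \cite{candes2009exact,ge2016matrix} are for entries revealed at random, regardless of their values. They do not apply when the value of an entry decides whether it is seen, as happens for a sensor with a detection threshold. A basic model of this situation is rectified linear unit (ReLU) sampling, which reveals exactly the non-negative entries.

Liu, Wang, Huang, Qu, and Balzano \cite{liu2024symmetric} analyzed this model for a positive semi-definite (PSD) matrix $\bM^\star=\bU^\star\bU^{\star T}$. In their experiments, gradient descent from a random start typically stops at a spurious critical point. Their main result is that the landscape is nevertheless well behaved at the planted factor: modulo orthogonal transformations, $\bU^\star$ is the only global minimizer and the Hessian there is positive definite. The purpose of this paper is to give a simpler proof of that result.

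\subsection{Our Contributions}

Uniqueness of the minimizer and positivity of the Hessian each come down to showing that a matrix which vanishes on the observed set vanishes everywhere. The two matrices are
\begin{align}
\bU\bU^T-\bU^\star\bU^{\star T}
&=\begin{bmatrix}\bU^\star&\bU\end{bmatrix}
\begin{bmatrix}-\bI_r&\bm 0\\ \bm 0&\bI_r\end{bmatrix}
\begin{bmatrix}\bU^\star&\bU\end{bmatrix}^T,\label{eq:finite}\\
\bU^\star\bD^T+\bD\bU^{\star T}
&=\begin{bmatrix}\bU^\star&\bD\end{bmatrix}
\begin{bmatrix}\bm 0&\bI_r\\ \bI_r&\bm 0\end{bmatrix}
\begin{bmatrix}\bU^\star&\bD\end{bmatrix}^T,\label{eq:infinitesimal}
\end{align}
where $\bU$ is a competing factor and $\bD$ is a direction. The first is quadratic in the unknown and the second is linear. However, each is the Gram matrix of $n$ vectors in $\R^{2r}$ for a nondegenerate symmetric bilinear form, and we show that the choice of form does not matter. The vectors of a fully observed diagonal block span a subspace that has dimension at least $r$ and is orthogonal to itself. Such a subspace equals its orthogonal complement, so two of them that are orthogonal to each other are equal. This is the proof of our Lemma~\ref{lem:main}. Theorems 1 and 2 of \cite{liu2024symmetric} follow by substituting \eqref{eq:finite} and \eqref{eq:infinitesimal}.

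We also reprove the noisy results, Theorems 3 and 4 of \cite{liu2024symmetric}. For the error bound, we align the factors on overlapping sets of rows, so that neighboring alignments can be compared by the triangle inequality. For the Hessian bound, a second dimension count takes the place of Hoffman's error bound and removes the Hoffman constant from the hypothesis. Our assumptions and theorems are numbered as in the arXiv version of \cite{liu2024symmetric}. We do not revisit the separate question, also treated there, of when a Gaussian factor satisfies the assumptions.

\subsection{Literature Review}

Three lines of work bear on this paper: ReLU sampling itself, completion from observed blocks, and rigidity theory.

\paragraph{ReLU sampling.}
The closest work is \cite{liu2024symmetric}, and we know of no other proof of its theorems. From it we take the statements, the partition of the rows by orthants, the plan of passing from one block to the next, and the reduction of strong convexity to a statement about a kernel. Its proof of uniqueness uses a perturbation lemma to attach an orthogonal matrix to each block, and then matches these matrices. Its proof of strong convexity starts afresh, solves a matrix equation on each block by pseudo-inverses to obtain a skew-symmetric matrix, and matches those. Without noise, the perturbation lemma could be replaced by the textbook uniqueness of Gram factors, but two separate arguments would remain. We use a single argument, in which neither orthogonality nor skew-symmetry of any matrix has to be established. Related work on ReLU matrix decomposition \cite{saul2022nonlinear,gillis2025extrapolated,saul2026subzero} studies how to represent a sparse non-negative matrix as the positive part of a low-rank one.

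\paragraph{Completion from observed blocks.}
Bishop and Yu \cite{bishop2014deterministic} recover a PSD matrix from overlapping principal submatrices by aligning their factors in sequence, and they bound the error under noise. Zheng and Tang \cite{zheng2024chain} align along chains and spanning trees of overlaps, and Zheng, De, and Kunisky \cite{zheng2026global} use all overlaps jointly. Our proof of Theorem~\ref{thm:noisy:1} borrows this idea of alignment on overlaps. Its local step, Lemma~\ref{lem:align}, is known with a better constant \cite[Lemma 5.4]{tu2016low} and plays the role of \cite[Lemma 1]{liu2024symmetric}. We include a short proof. The noiseless results use none of this.

\paragraph{Rigidity theory and bilinear forms.}
Singer and Cucuringu \cite{singer2010uniqueness} brought the global and infinitesimal notions of rigidity into MC, and these correspond to \eqref{eq:finite} and \eqref{eq:infinitesimal}. Jackson, Jord\'an, and Tanigawa \cite{jackson2014combinatorial} characterize local and global completability for generic factors when the pattern consists of disjoint cliques joined by independent edges. Here the factor need not be generic. The averaging principle \cite{connelly2010global,gortler2014generic} is a well-known bridge between the finite and infinitesimal questions, and its sum-and-difference identity appears in our proof of Lemma~\ref{lem:align}. Finally, it is classical that the graphs of orthogonal maps and of skew-symmetric maps are maximal isotropic subspaces for the forms in \eqref{eq:finite} and \eqref{eq:infinitesimal}, respectively; see, e.g., \cite{courant1990dirac}. Our contribution is to observe that maximality alone suffices for the completion problem.

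\paragraph{Notation.}
Bold letters denote matrices and vectors, $[n]=\{1,\dots,n\}$, and $\mO^r$ is the group of $r\times r$ orthogonal matrices. The spectral norm, Frobenius norm, and $r$-th largest singular value of $\bA$ are $\|\bA\|$, $\|\bA\|_F$, and $\sigma_r(\bA)$, and $\langle\bA,\bB\rangle=\mathrm{tr}(\bA^T\bB)$. For a set $\Omega$ of positions, $\bA_\Omega$ is $\bA$ with the entries outside $\Omega$ set to zero. For a set $\mI$ of row indices, $\bA_{\mI}$ is the submatrix formed by those rows. Once sets $\mI_1,\dots,\mI_K$ are fixed, we abbreviate $\bU_{\mI_k}$ to $\bU_k$, and likewise for other matrices with $n$ rows.

\section{Problem Formulation}\label{sec:setup}

\paragraph{MC with ReLU sampling.}
Let $\bU^\star\in\R^{n\times r}$ have rows $\bu_1^{\star T},\dots,\bu_n^{\star T}$. Put $\bM^\star=\bU^\star\bU^{\star T}$ and $\bM=\bM^\star+\bDelta$, where the noise $\bDelta\in\R^{n\times n}$ need not be symmetric. The entries $m_{pq}$ of $\bM$ are observed on a set $\Omega\subseteq[n]\times[n]$. ReLU sampling is the choice
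\begin{align}\label{eq:relu}
\Omega=\{(p,q): m_{pq}\ge 0\}.
\end{align}

\paragraph{Optimization formulation.}
Following \cite{liu2024symmetric}, we estimate the factor by solving
\begin{align}\label{eq:MC}
\min_{\bU\in\R^{n\times r}}F(\bU):=\frac14\left\|(\bU\bU^T-\bM)_\Omega\right\|_F^2 .
\end{align}
Write $\mL_{\bU}(\bD):=(\bU\bD^T+\bD\bU^T)_\Omega$. The residual at $\bU+t\bD$ is $(\bU\bU^T-\bM)_\Omega+t\mL_{\bU}(\bD)+t^2(\bD\bD^T)_\Omega$. Taking twice the coefficient of $t^2$ in $F(\bU+t\bD)$ gives, for every $\Omega$,
\begin{align}\label{eq:hess}
\nabla^2F(\bU)[\bD,\bD]=\frac12\|\mL_{\bU}(\bD)\|_F^2+\left\langle(\bU\bU^T-\bM)_\Omega,\bD\bD^T\right\rangle .
\end{align}

\section{Main Results}\label{sec:main}

Section~\ref{subsec:noiseless} states the noiseless theorems and the lemma behind them. Section~\ref{subsec:noisy} turns to noisy data and general sampling patterns.

\subsection{Noiseless Case and ReLU Sampling}\label{subsec:noiseless}

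Given sets $\mI_1,\dots,\mI_K\subseteq[n]$, call a pair $(j,k)$ \emph{linked} if
\begin{align}\label{eq:linked}
\mathrm{span}\left\{\bu_p^\star\bu_q^{\star T}:(p,q)\in\Omega\cap(\mI_j\times\mI_k)\right\}=\R^{r\times r}.
\end{align}
For ReLU sampling, the sets are chosen as follows. List the $K=2^r$ closed orthants of $\R^r$ so that consecutive ones differ in one sign. Partition $[n]$ into $\mI_1,\dots,\mI_{2^r}$ so that $\bu_p^\star$ lies in the $k$-th orthant whenever $p\in\mI_k$. Vectors in a common orthant have a non-negative inner product, so $\mI_k\times\mI_k\subseteq\Omega$ when $\bDelta=\bm 0$.

\begin{assumption}\label{ass:rank}
Each of the blocks $\bU_1^\star,\dots,\bU_{2^r}^\star$ has rank $r$.
\end{assumption}

\begin{assumption}\label{ass:link}
The pair $(k+1,k)$ is linked for every $k\in[2^r-1]$.
\end{assumption}

The second assumption of \cite{liu2024symmetric} also asks for at least $r^2$ observations in $\mI_{k+1}\times\mI_k$, which already follows from \eqref{eq:linked}.

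\paragraph{Characterization of global optimality.}
The first theorem identifies the minimizers.

\begin{theorem}[{\cite[Theorem 1]{liu2024symmetric}}]\label{thm:noiseless:1}
Let $\bDelta=\bm 0$, let $\Omega$ be given by \eqref{eq:relu}, and let Assumptions~\ref{ass:rank} and~\ref{ass:link} hold. Then the global minimizers of $F$ are exactly the matrices $\bU\in\R^{n\times r}$ with $\bU\bU^T=\bM^\star$.
\end{theorem}

The proof is in Appendix~\ref{pf:thm1}.

\paragraph{Main technical ingredient.}
Both noiseless theorems are instances of the next lemma, which is proved in Appendix~\ref{pf:lem}. It allows any observed set $\Omega$. In the setting of Theorem~\ref{thm:noiseless:1}, its conditions (i) and (ii) hold for the orthant partition.

\begin{lemma}\label{lem:main}
Suppose that $\mI_1,\dots,\mI_K$ cover $[n]$ and that
\begin{itemize}
\item[(i)] $\mI_k\times\mI_k\subseteq\Omega$ and $\rank(\bU_k^\star)=r$ for every $k\in[K]$;
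\item[(ii)] the linked pairs, viewed as undirected edges, form a connected graph on $[K]$.
\end{itemize}
Let $\bZ=\begin{bmatrix}\bU^\star&\bB\end{bmatrix}$ with $\bB\in\R^{n\times r}$, and let $\bJ\in\R^{2r\times 2r}$ be symmetric and invertible. If $(\bZ\bJ\bZ^T)_\Omega=\bm 0$, then $\bZ\bJ\bZ^T=\bm 0$.
\end{lemma}

\paragraph{Setup for manifold optimization.}
Since $F(\bU\bQ)=F(\bU)$ for $\bQ\in\mO^r$, we regard $F$ as a function on the Riemannian quotient manifold $\mM$ of classes $[\bU]=\{\bU\bQ:\bQ\in\mO^r\}$ with $\rank(\bU)=r$. The vertical space at $\bU$ and its orthogonal complement, the horizontal space, are
\begin{align*}
\mS_{\bU}=\{\bU\bR:\bR^T=-\bR\},\qquad
\mS_{\bU}^\perp=\{\bD\in\R^{n\times r}:\bU^T\bD\text{ is symmetric}\}.
\end{align*}
Tangent vectors $\bm\xi\in\mathrm{T}_{[\bU]}\mM$ correspond isometrically to their lifts $\bD=\mathrm{lift}_{\bU}(\bm\xi)\in\mS_{\bU}^\perp$, and
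\begin{align}\label{eq:lift}
\mathrm{Hess}\,F([\bU])[\bm\xi,\bm\xi]=\nabla^2F(\bU)[\bD,\bD].
\end{align}
These standard facts \cite[Chapter 9]{boumal2023introduction} serve only to express the results in the language of \cite{liu2024symmetric}.

\paragraph{Geodesic strong convexity on $\mM$.}
The curvature of $F$ at the planted factor is measured by
\begin{align}\label{eq:gamma}
\gamma:=\min\left\{\|\mL_{\bU^\star}(\bD)\|_F^2:\ \bD\in\mS_{\bU^\star}^\perp,\ \|\bD\|_F=1\right\}.
\end{align}

\begin{theorem}[{\cite[Theorem 2]{liu2024symmetric}}]\label{thm:noiseless:2}
In the setting of Theorem~\ref{thm:noiseless:1}, we have $\gamma>0$ and
\begin{align*}
\mathrm{Hess}\,F([\bU^\star])[\bm\xi,\bm\xi]\ge\frac{\gamma}{2}\|\mathrm{lift}_{\bU^\star}(\bm\xi)\|_F^2
\qquad\text{for all }\bm\xi\in\mathrm{T}_{[\bU^\star]}\mM .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{pf:thm2}. Since the Riemannian Hessian is continuous, the bound persists on a neighborhood of $[\bU^\star]$ with any constant smaller than $\gamma/2$.

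\subsection{Noisy Case and General Deterministic Sampling}\label{subsec:noisy}

Now $\bDelta$ is arbitrary, and $\Omega$ is any set satisfying the third assumption of \cite{liu2024symmetric}.

\begin{assumption}\label{ass:general}
There are sets $\mI_1,\dots,\mI_K\subseteq[n]$ and a number $\lambda>0$ such that:
\begin{itemize}
\item[(a)] the sets cover $[n]$;
\item[(b)] $\mI_k\times\mI_k\subseteq\Omega$ for every $k$;
\item[(c)] $\bU_k^{\star T}\bU_k^\star\succeq\lambda\bI_r$ for every $k$;
\item[(d)] any two elements of $[K]$ are joined by a path whose steps $j\to k$ all satisfy $\mI_j\times\mI_k\subseteq\Omega$.
\end{itemize}
\end{assumption}

\paragraph{Global optimality and local landscape.}
Put $c_1:=8K^{3/2}\|\bU^\star\|$, and define $\gamma$ by \eqref{eq:gamma} for the present $\Omega$.

\begin{theorem}\label{thm:noisy:1}
Let Assumption~\ref{ass:general} hold, and let $\bU$ be a global minimizer of $F$. Then
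\begin{align*}
\min_{\bQ\in\mO^r}\|\bU-\bU^\star\bQ\|_F\le\frac{c_1}{\lambda}\|\bDelta\|_F
\qquad\text{and}\qquad
\|\bU\bU^T-\bM^\star\|_F\le\frac{c}{\lambda}\|\bDelta\|_F,
\end{align*}
where $c=c_1\left(2\|\bU^\star\|+c_1\|\bDelta\|_F/\lambda\right)$.
\end{theorem}

\begin{theorem}\label{thm:noisy:2}
Let Assumption~\ref{ass:general} hold. Then $\gamma>0$. If in addition
\begin{align}\label{eq:noise}
\|\bDelta\|_F\le\frac{\lambda\sqrt{\gamma}}{4c_1},
\end{align}
then every global minimizer $\bU$ of $F$ has rank $r$, and
\begin{align*}
\mathrm{Hess}\,F([\bU])[\bm\xi,\bm\xi]\ge\left(\frac{\gamma}{8}-\|\bDelta\|_F\right)\|\mathrm{lift}_{\bU}(\bm\xi)\|_F^2
\qquad\text{for all }\bm\xi\in\mathrm{T}_{[\bU]}\mM .
\end{align*}
\end{theorem}

The proofs are in Appendices~\ref{pf:thm3} and~\ref{pf:thm4}. The last bound gives strong convexity when $\|\bDelta\|_F<\gamma/8$.

\paragraph{Comparison to Liu et al.}
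The proof of \cite[Theorem 3]{liu2024symmetric} arrives at the bounds of Theorem~\ref{thm:noisy:1} with a constant $c_0$ in place of $c_1$. The Hessian bound of \cite[Theorem 4]{liu2024symmetric} is the same as ours. It is stated under three restrictions on the noise, one of which is
\begin{align*}
\|\bDelta\|_F\le\frac{\lambda\sqrt\gamma}{4\tilde c_0\left(1+\kappa(\sqrt\gamma+2\|\bU^\star\|)\right)},
\end{align*}
where $\kappa>0$ is a Hoffman constant. The values of $c_0$ and $\tilde c_0$ given in those proofs both exceed $3\sqrt8\,K^{3/2}\|\bU^\star\|$, and hence exceed $c_1$. Thus Theorems~\ref{thm:noisy:1} and~\ref{thm:noisy:2} imply the original statements, constants included.

\section{Conclusions}\label{sec:concl}

Exact recovery and local strong convexity under ReLU sampling are one statement about bilinear forms on $\R^{2r}$, and a dimension count proves it. The count makes no use of positivity. For example, taking $\bJ=\mathrm{diag}(-\bI_r,\bm\Sigma)$ with $\bm\Sigma$ a diagonal sign matrix shows that, in the setting of Theorem~\ref{thm:noiseless:1}, $\bM^\star$ is the only symmetric completion of rank at most $r$, PSD or not. The main limitation is inherited from \cite{liu2024symmetric}: Assumption~\ref{ass:rank} requires $n\ge r2^r$, whereas the experiments there succeed at much larger ranks. Lemma~\ref{lem:main} accepts arbitrary overlapping covers, and it would be interesting to know how much of this gap a better cover can close.

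\appendix
\bigskip
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Appendix~\ref{app:noiseless} contains the whole proof of the noiseless results. Appendix~\ref{app:noisy} treats the noisy results.

\section{Proofs of Main Results}

We record one identity for repeated use. If $\bA,\bD\in\R^{m\times r}$ with $m\ge r$ and $\bA^T\bD$ is symmetric, then $\langle\bA\bD^T,\bD\bA^T\rangle=\mathrm{tr}\big((\bA^T\bD)^2\big)=\|\bA^T\bD\|_F^2$. Hence
\begin{align}\label{eq:sym}
\|\bA\bD^T+\bD\bA^T\|_F^2=2\|\bA\bD^T\|_F^2+2\|\bA^T\bD\|_F^2\ge 2\sigma_r(\bA)^2\|\bD\|_F^2 .
\end{align}

\subsection{Proofs for Section~\ref{subsec:noiseless}: Noiseless Case and ReLU Sampling}\label{app:noiseless}

\subsubsection{Proof of Theorem~\ref{thm:noiseless:1}}\label{pf:thm1}

\begin{proof}
Since $F\ge0$ and $F(\bU^\star)=0$, a matrix $\bU$ is a global minimizer if and only if $(\bU\bU^T-\bM^\star)_\Omega=\bm 0$. By Lemma~\ref{lem:main} applied to \eqref{eq:finite}, this holds if and only if $\bU\bU^T=\bM^\star$.
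\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:noiseless:2}}\label{pf:thm2}

\begin{proof}
The minimum in \eqref{eq:gamma} is attained at some $\bD$, by compactness. Since $\bU^\star$ has rank $r$, \eqref{eq:sym} shows that $\bU^\star\bD^T+\bD\bU^{\star T}\neq\bm 0$. By Lemma~\ref{lem:main} applied to \eqref{eq:infinitesimal}, this matrix cannot vanish on $\Omega$, so $\gamma>0$. The residual in \eqref{eq:hess} is zero at $\bU^\star$, so the Hessian bound follows from \eqref{eq:hess}, \eqref{eq:lift}, and \eqref{eq:gamma}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:main}}\label{pf:lem}

\begin{proof}
Let $\mW_k\subseteq\R^{2r}$ be the row space of $\bZ_k$, and let
\[
\mW_k':=\{\bm y\in\R^{2r}:\bm x^T\bJ\bm y=0\text{ for all }\bm x\in\mW_k\}.
\]
By (i), $\bZ_k\bJ\bZ_k^T=\bm 0$, which says that $\mW_k\subseteq\mW_k'$. Since $\bZ_k$ contains the rank-$r$ submatrix $\bU_k^\star$ and $\bJ$ is invertible,
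\begin{align*}
r\le\dim\mW_k\le\dim\mW_k'=2r-\dim\mW_k\le r .
\end{align*}
Therefore $\mW_k=\mW_k'$ and $\rank(\bZ_k)=r$. In particular, the columns of $\bU_k^\star$ span those of $\bZ_k$, so $\bZ_k=\bU_k^\star\bC_k$ for some $\bC_k\in\R^{r\times2r}$.

Let $(j,k)$ be linked. For every $(p,q)\in\Omega\cap(\mI_j\times\mI_k)$,
\begin{align*}
0=(\bZ\bJ\bZ^T)_{pq}=\left\langle\bC_j\bJ\bC_k^T,\ \bu_p^\star\bu_q^{\star T}\right\rangle ,
\end{align*}
so $\bC_j\bJ\bC_k^T=\bm 0$ by \eqref{eq:linked}. Thus $\bZ_j\bJ\bZ_k^T=\bm 0$, that is, $\mW_k\subseteq\mW_j'=\mW_j$. Both spaces have dimension $r$, so they are equal. By (ii), all the $\mW_k$ coincide. Every row of $\bZ$ therefore lies in $\mW_1=\mW_1'$, and $\bZ\bJ\bZ^T=\bm 0$.
\end{proof}

\subsection{Proofs for Section~\ref{subsec:noisy}: Noisy Case with General Sampling}\label{app:noisy}

Put $\delta:=\|\bDelta\|_F$. A global minimizer $\bU$ satisfies $F(\bU)\le F(\bU^\star)$, and so
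\begin{align}\label{eq:residual}
\|(\bU\bU^T-\bM)_\Omega\|_F\le\delta,\qquad \|(\bU\bU^T-\bM^\star)_\Omega\|_F\le2\delta .
\end{align}

\subsubsection{Proof of Theorem~\ref{thm:noisy:1}}\label{pf:thm3}

We first derive from \eqref{eq:sym} a version of the alignment bound in \cite[Lemma 5.4]{tu2016low}.

\begin{lemma}\label{lem:align}
Let $\bA,\bV\in\R^{m\times r}$ with $\bA^T\bA\succeq\lambda\bI_r$ and $\lambda>0$. Then some $\bQ\in\mO^r$ satisfies
\[
\|\bV-\bA\bQ\|_F\le\sqrt{2/\lambda}\;\|\bV\bV^T-\bA\bA^T\|_F .
\]
\end{lemma}

\begin{proof}
Take a polar decomposition $\bA^T\bV=\bQ\bH$ with $\bQ\in\mO^r$ and $\bH$ symmetric PSD. Put $\bS=\bV+\bA\bQ$ and $\bD=\bV-\bA\bQ$. Then $\bS^T\bD=\bV^T\bV-\bQ^T\bA^T\bA\bQ$ is symmetric, and $\bS^T\bS=\bV^T\bV+2\bH+\bQ^T\bA^T\bA\bQ\succeq\lambda\bI_r$. By \eqref{eq:sym},
\[
4\|\bV\bV^T-\bA\bA^T\|_F^2=\|\bS\bD^T+\bD\bS^T\|_F^2\ge2\lambda\|\bD\|_F^2 .\qedhere
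\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy:1}]
By (d), there is a spanning tree on $[K]$ such that each edge $\{j,k\}$ has $\mI_j\times\mI_k\subseteq\Omega$ or $\mI_k\times\mI_j\subseteq\Omega$. Root it at $1$, let $\pi(k)$ be the parent of $k$, with $\pi(1)=1$, and put $\mT_k=\mI_k\cup\mI_{\pi(k)}$. By (b) and the choice of the tree, for any $p,q\in\mT_k$ at least one of $(p,q)$ and $(q,p)$ is in $\Omega$. The matrix $\bE=\bU\bU^T-\bM^\star$ is symmetric, so by \eqref{eq:residual} its principal submatrix on $\mT_k$ has Frobenius norm at most $\sqrt2\|\bE_\Omega\|_F\le2\sqrt2\,\delta$. By (c) and Lemma~\ref{lem:align}, there is $\bQ_k\in\mO^r$ with
\begin{align*}
\|\bU_{\mT_k}-\bU^\star_{\mT_k}\bQ_k\|_F\le4\delta/\sqrt\lambda .
\end{align*}
Both $\mT_k$ and $\mT_{\pi(k)}$ contain $\mI_{\pi(k)}$. Hence (c) and the triangle inequality give
\begin{align*}
\sqrt\lambda\,\|\bQ_k-\bQ_{\pi(k)}\|_F\le\|\bU^\star_{\pi(k)}(\bQ_k-\bQ_{\pi(k)})\|_F\le8\delta/\sqrt\lambda .
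\end{align*}
Summing along the path to the root yields $\|\bQ_k-\bQ_1\|_F\le8(K-1)\delta/\lambda$. Since $\sqrt\lambda\le\|\bU^\star\|$,
\begin{align*}
\|\bU_k-\bU_k^\star\bQ_1\|_F\le\frac{4\delta}{\sqrt\lambda}+\frac{8(K-1)\|\bU^\star\|\delta}{\lambda}\le\frac{8K\|\bU^\star\|\delta}{\lambda}.
\end{align*}
Summing the squares over $k$ and using (a), we find that $\bD=\bU\bQ_1^T-\bU^\star$ satisfies $\|\bD\|_F\le c_1\delta/\lambda$. This is the first bound. The second follows from $\bE=\bU^\star\bD^T+\bD\bU^{\star T}+\bD\bD^T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:noisy:2}}\label{pf:thm4}

\begin{proof}
By (c), the rows of each $\bU_k^\star$ span $\R^r$, so every pair $(j,k)$ with $\mI_j\times\mI_k\subseteq\Omega$ is linked. Thus Lemma~\ref{lem:main} applies, and $\gamma>0$ exactly as in Appendix~\ref{pf:thm2}.

By Theorem~\ref{thm:noisy:1} and \eqref{eq:noise}, after multiplying $\bU$ on the right by an orthogonal matrix we may assume that $\|\bU-\bU^\star\|_F\le\sqrt\gamma/4$. Then every $\bH\in\mS_{\bU^\star}^\perp$ satisfies
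\begin{align}\label{eq:perturb}
\|\mL_{\bU}(\bH)\|_F\ge\|\mL_{\bU^\star}(\bH)\|_F-2\|\bU-\bU^\star\|_F\|\bH\|_F\ge\frac{\sqrt\gamma}{2}\|\bH\|_F .
\end{align}
It follows that $\bU$ has rank $r$. Indeed, if $\bU\bm v=\bm 0$ with $\bm v\ne\bm 0$, choose $\bm x$ with $\bU^{\star T}\bm x=\bm v$. Then $\bH=\bm x\bm v^T$ is a nonzero element of $\mS_{\bU^\star}^\perp$ with $\mL_{\bU}(\bH)=\bm 0$, contrary to \eqref{eq:perturb}.

The map $\mL_{\bU}$ vanishes on $\mS_{\bU}$, so \eqref{eq:perturb} also gives $\mS_{\bU}\cap\mS_{\bU^\star}^\perp=\{\bm 0\}$. Since $\dim\mS_{\bU}=r(r-1)/2=\dim\mS_{\bU^\star}$, we get $\R^{n\times r}=\mS_{\bU^\star}^\perp\oplus\mS_{\bU}$. Given $\bD\in\mS_{\bU}^\perp$, write $\bD=\bH+\bV$ with $\bH\in\mS_{\bU^\star}^\perp$ and $\bV\in\mS_{\bU}$. Then $\mL_{\bU}(\bD)=\mL_{\bU}(\bH)$, and $\|\bH\|_F\ge\|\bD\|_F$ because $\bD$ is orthogonal to $\bV$. Now \eqref{eq:hess}, \eqref{eq:residual}, and \eqref{eq:perturb} give
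\begin{align*}
\nabla^2F(\bU)[\bD,\bD]\ge\frac{\gamma}{8}\|\bH\|_F^2-\delta\|\bD\bD^T\|_F\ge\left(\frac{\gamma}{8}-\delta\right)\|\bD\|_F^2 ,
\end{align*}
and \eqref{eq:lift} finishes the proof.
\end{proof}

\end{document}
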